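# Economically Viable Randomness: A Short Proof of Coalition-Proofness

Claude

*Autonomous unpublished manuscript*

## Abstract

Yakira, Asayag, Grayevsky and Keidar designed a blockchain randomness source in which players deposit coins, share a secret, and are rewarded for informing on its early reconstruction. Their main theorem says that honest play is a Coalition-Proof Nash Equilibrium of the resulting game, even when players can sign side contracts. It assumes that illicit profit is less than a third of the total deposit, that no player's wealth exceeds a third of it, and that the informing reward cannot be pledged to others. We give a short, self-contained proof in the same game and under the same assumptions. The proof follows a single quantity, the sum of all payoffs. A stable and profitable deviation would have one of three outcomes, and for each of them one inequality shows that it needs more coins than are available.

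## 1 Introduction

### 1.1 Motivation and Goal

A lottery that runs on a blockchain needs random bits that stay hidden while tickets are on sale and appear once the sale ends. The parties who produce these bits can profit by looking at them early or by suppressing them. The *economically viable randomness* (EVR) source of Yakira et al. [10] counters both attacks with deposits. The players hold shares of a secret and forfeit their deposits if it is not published. Anyone who can exhibit the secret too early may *inform* and collect all the deposits.

The main theorem of [10] states that following this protocol is a Coalition-Proof Nash Equilibrium (CPNE). Its proof splits the strategy space according to the signs of the payoffs and then applies three lemmas, for seven cases in all. Two of the lemmas run an inner argument by contradiction about the shares held by players who do not gain. The third uses two different ways of defecting from a coalition. Our goal is a proof that needs none of these devices.

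### 1.2 Contributions

***A budget argument.*** Let $n$ be the total deposit. We work in the game of [10], recalled in Section 2, where illicit profit is below $n/3$, each player owns at most $n/3$ coins, and the reward cannot be pledged. Suppose that a coalition deviates profitably and that none of its members wants to defect. In Section 3 we compare the total payoff that this requires with the total payoff that the game allows:

| Outcome | Required | Allowed |
|---|---|---|
| Secret kept, then published | more than $n$ | at most $n$ |
| Secret kept, never published | at least $n/3$ | less than $n/3$ |
| Secret leaked | more than $4n/3$ | less than $4n/3$ |

***One case for every leak.*** Most of the saving is in the last row, which replaces the second and third lemmas of [10]. After a leak, some player who knows the secret must be paid what informing is worth, *whether or not she informs*. The players who supplied her shares must also recover the value of their deposits. Together these two demands exceed the budget, so we never have to determine who loses, or whether the secret is eventually published.

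We use no result of [10]. The routine passage to the recursive definition of a CPNE, which is stated there without proof, is proved in Appendix A. Section 4 discusses earlier work and Section 5 concludes.

## 2 Model

This section restates the game $\Gamma$ of [10, Section 5.2]. It contains only definitions and assumptions made there.

### 2.1 The Players' Game

The players are $[N]=\{1,\dots,N\}$. Player $i$ deposits $a_i\ge1$ coins, receives $a_i$ shares of a secret $x$, and owns $e_i\ge0$ further *external* coins. Write $a(J)=\sum_{i\in J}a_i$ and $n=a([N])$. The sharing threshold, the bound on illicit profit, and the informing reward are, respectively,
$$t=2n/3,\qquad P=n/3,\qquad \ell=n .$$
Computing $x$ takes more than $t$ shares, which for integer $t$ means at least $t+1$. The *decentralization assumption* is
$$e_i+a_i\le n/3\qquad\text{for all } i\in[N]. \tag{1}$$

The game has three stages. Moves within a stage are simultaneous and may depend on earlier stages. As in [10], strategies are pure.

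- **Stage 0.** Players may bind their deposits and external coins in side contracts.
- **Stage 1.** Each player may send any of her shares to any other players. A player who then holds more than $t$ shares *knows* $x$.
- **Stage 2.** A player who knows $x$ may inform, or may try to steal from the application. If some players inform, the first in the blockchain's order is *the informant*, and the service aborts. Otherwise, each player either withholds her shares or complies with the reveal protocol. A compliant player broadcasts all her shares, and publishes $x$ if she collects more than $t$.

Under the *default* strategy, a player signs no side contract and sends nothing in stage 1. In stage 2 she informs if she knows $x$, and otherwise complies. We write $s^*$ for the vector of default strategies.

Three predicates describe the outcome of a strategy vector. $\mathsf{SEC}$ (secrecy) means that nobody knows $x$ after stage 1. $\mathsf{INF}$ means that somebody informs. $\mathsf{ROB}$ (robustness) means that the reveal protocol publishes $x$. Thus $\mathsf{INF}$ excludes both $\mathsf{SEC}$ and $\mathsf{ROB}$.

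### 2.2 Payoffs

Player $i$'s payoff is a sum of three integers, $u_i=z_i+y_i+w_i$. These are her illicit profit from the application, her net transfer of external coins, and what she receives from the deposits. They are arbitrary functions of the strategy vector, subject to the following rules, whose labels are those of [10].

**Application's coins.**
- A1. $z_i\ge0$ and $\sum_j z_j<P$.
- A2. Under $\mathsf{SEC}\wedge\mathsf{ROB}$, every $z_i$ is $0$.

**External coins.**
- E1. $y_i\ge-e_i$.
- E2. $\sum_j y_j\le0$.
- E3. If $i$ signs no side contract, then $y_i\ge0$.

**Deposits.**
- D1. $w_i\ge0$ and $\sum_j w_j\le n$.
- D2. If $f$ is the informant, then $w_f=\ell$ and every other $w_i$ is $0$. In particular, the reward cannot be pledged.
- D3. Under $\neg\mathsf{INF}\wedge\neg\mathsf{ROB}$, every $w_i$ is $0$.
- D4. Under $\mathsf{ROB}$, if $i$ signs no side contract, then $w_i\ge a_i$.

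Payoffs are bounded above, since A1, D1, E1 and E2 give $u_i<P+n+\sum_j e_j$.

## 3 Game-Theoretic Analysis

### 3.1 Preliminaries – Game Theory

For a nonempty set $J$ of players, $s_J$ denotes their strategies in $s$, and $\Gamma/s_{-J}$ is the game among them when everybody else is held to $s$.

**Definition 1 (CPNE [1]).** In a one-player game, a CPNE is a payoff-maximizing strategy. With more players, $s$ is *self-enforcing* if $s_J$ is a CPNE in $\Gamma/s_{-J}$ for every nonempty proper subset $J$ of the players. A CPNE is a self-enforcing vector such that no other self-enforcing vector pays every player strictly more.

**Definition 2 (Stable improvement).** A *stable improvement* on $s^*$ by a nonempty coalition $C\subseteq[N]$ is a vector $s=(s_C,s^*_{-C})$ such that

1. $u_i(s)\ge u_i(s^*)$ for all $i\in C$, with at least one inequality strict; and
2. no member of $C$ gains by changing only her own strategy in $s$.

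The following standard fact is proved in Appendix A.

**Lemma 1.** *In a game with finitely many players whose payoffs are integers bounded above, a strategy vector that admits no stable improvement is a CPNE.*

### 3.2 Analysis

Let $U(s)=\sum_{i\in[N]}u_i(s)$. We first add up the payoff rules.

**Claim 2.** *The following hold in $\Gamma$.*

- (a) *Always $U<n+P$. Under $\mathsf{SEC}\wedge\mathsf{ROB}$ we have $U\le n$, and under $\mathsf{SEC}\wedge\neg\mathsf{ROB}$ we have $U<P$.*
- (b) *A player who signs no side contract gets $u_i\ge0$, and gets $u_i\ge a_i$ under $\mathsf{ROB}$. The informant $f$ gets $u_f\ge n-e_f$.*
- (c) *$u_i(s^*)=a_i$ for every $i$.*

*Proof.* (a) By E2, $U\le\sum z_j+\sum w_j$. The three bounds now follow from A1 and D1, from A2 and D1, and from A1 and D3, respectively.

(b) Since $z_i\ge0$, the three bounds follow from E3 and D1, from E3 and D4, and from E1 and D2, respectively.

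(c) In $s^*$ nobody knows $x$, by (1), and all $n>t$ shares are broadcast. So $\mathsf{SEC}\wedge\mathsf{ROB}$ holds. Each player gets at least $a_i$ by (b), and the total is at most $n$ by (a). ∎

**Theorem 3.** *In the game $\Gamma$ of Section 2, with the decentralization assumption (1), the default vector $s^*$ admits no stable improvement. Consequently, $s^*$ is a CPNE in $\Gamma$.*

*Proof.* Suppose that $s$ is a stable improvement by $C$. By Claim 2, each member $i$ gets at least $a_i$, and each non-member gets at least $0$. We contradict Claim 2(a) in every outcome of $s$.

*Case 1: $\mathsf{SEC}\wedge\mathsf{ROB}$.* Non-members also get at least $a_i$, and some member gets more. Hence $U(s)>n$.

*Case 2: $\mathsf{SEC}\wedge\neg\mathsf{ROB}$.* The non-members comply and yet $x$ is not published, so together they have at most $t$ shares. Hence $U(s)\ge a(C)\ge n-t=P$.

*Case 3: $\neg\mathsf{SEC}$.* Some player $f$ who knows $x$ has $u_f(s)\ge n-e_f$. Indeed, if there is an informant, take her. Otherwise take anyone who knows $x$. She departs from the default by not informing, so she is in $C$. Changing only her stage-2 move would make her the informant and pay her at least $n-e_f$, so by stability she already gets that much.

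Non-members send no shares in stage 1, so $a_f+a(C\setminus\{f\})>t$. Hence, by (1),
$$U(s)\;\ge\;(n-e_f)+a(C\setminus\{f\})\;>\;n+t-(e_f+a_f)\;\ge\;n+P .$$

Thus no stable improvement exists, and Lemma 1 shows that $s^*$ is a CPNE. ∎

**Remark.** The first assertion of Theorem 3 also excludes stable deviations in which some members of the coalition merely break even. The values of $t$ and $P$ enter the proof only through $0<P\le n-t$ and $e_i+a_i\le t-P$, and $t$ need not be an integer.

## 4 Related Work

***The original analysis.*** The protocol, the game and the CPNE theorem are due to Yakira et al. [10], whose proof is the only earlier one we know of. Several of our ingredients come from it. Cases 1 and 2 are shortened forms of its first lemma. The inequality $e_f+a_f+P\le t$ underlies its choice of parameters [10, Section 4.3] and its second lemma. The lower bound $\ell-e_f$ on the value of informing appears in its second and third lemmas. What we add is to treat actual and potential informants alike, and to charge that player and her suppliers against one total. An earlier paper of Yakira, Grayevsky and Asayag [11, Section 5.2], in a different payoff model, compares the reward for informing with what one colluder can offer another.

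***Coalitional equilibria.*** CPNE was introduced by Bernheim, Peleg and Whinston [1]. Lemma 1 is not new. When all members are required to gain strictly, a vector with no stable improvement is known as a semi-strong [4] or strongly coalition-proof [9] equilibrium, and the corresponding criterion is the observation in [10, Section 5.1]. Konishi, Le Breton and Weber [6] study the difference between strict and weak coalitional deviations.

***Deterring collusion among shareholders.*** Later papers study related questions in other models. Dziembowski et al. [2] construct secret sharing in which illegal reconstruction leaves evidence. Gong et al. [3] design deterrence mechanisms for verifiable secret sharing, and Lin et al. [7] compute the penalty needed when one leak affects many rounds. Kelkar et al. [5] let colluders penalize whistleblowers and show that unconditional security is then impossible. This is consistent with Theorem 3, where E1 and (1) cap such penalties.

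## 5 Conclusion

Under the assumptions of [10], coalition-proofness of the EVR source comes down to three comparisons of the total payoff. A coalition has nothing to gain while the source works correctly. Withholding the secret forfeits at least $n/3$ of its own coins for a prize of less than $n/3$. Leaking the secret creates demands of more than $4n/3$ coins on a budget of less than $4n/3$.

## A Formal Proofs

**Lemma 1 (restated).** *In a game with finitely many players whose payoffs are integers bounded above, a strategy vector that admits no stable improvement is a CPNE.*

*Proof.* Call the game $\Gamma$ and the vector $s^*$, and put $\Gamma_C=\Gamma/s^*_{-C}$. We show by induction on $|C|$ that $s^*_C$ is a CPNE in $\Gamma_C$. Taking $C=[N]$ then gives the lemma.

Let $C=\{i\}$. Player $i$ has a best response to $s^*_{-i}$, because her payoffs are integers bounded above. If it paid more than $s^*_i$, it would give a stable improvement. So $s^*_i$ is a best response.

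Let $|C|>1$. For nonempty $J\subsetneq C$ we have $\Gamma_C/s^*_{C\setminus J}=\Gamma_J$, so $s^*_C$ is self-enforcing in $\Gamma_C$ by induction. In any self-enforcing vector $s_C$ of $\Gamma_C$, every member plays a best response, as Definition 1 with $|J|=1$ shows. If such a vector paid every member more than $s^*_C$ does, then $(s_C,s^*_{-C})$ would be a stable improvement. Hence $s^*_C$ is a CPNE in $\Gamma_C$. ∎
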